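# Parity Inequalities for the 2-Dimensional Cell Suppression Problem: Combs, Circuits and Thetas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimal suppression patterns of a two-dimensional table are bridgeless subgraphs. Fischetti and Salazar used this fact to derive comb inequalities, each of which combines a sum of bridge slacks over disjoint node sets with a term determined by a handle and an odd set of teeth. We determine all linear functions that can replace this sum for every choice of teeth. It is necessary and sufficient that the function be nonnegative on circuits, and at least 1 on the theta subgraphs with exactly one end in the handle. Combs have Chvátal rank at most one, whereas the new class contains facets of higher rank, and inequalities whose split rank is at least linear in the number of nodes. Recognizing the class is co-NP-complete. Nevertheless, we give a relaxation with polynomial-time exact separation that satisfies all comb inequalities, their weighted extension to overlapping sets, and both families of examples.

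**Keywords:** Cell Suppression, Bridgeless Subgraphs, Comb Inequalities, Separation.

## 1 Introduction

When a table is released together with its totals, hiding the confidential entries rarely keeps them secret, because they can be recovered by subtraction. The *Cell Suppression Problem* (CSP) asks for a cheapest set of further entries to hide, so that each confidential value remains sufficiently uncertain.

The problem has a graph behind it, with a node for each row and each column and an edge for each cell. If a cut contains exactly one hidden cell, that cell can be computed. Every inclusion-minimal CSP solution is therefore bridgeless; see Gusfield [13] and Fischetti and Salazar [9].

The simplest bridgeless pattern is a circuit, which leaves the attacker one degree of freedom. Figure 1 shows a pattern that leaves two. Its hidden cells form three internally disjoint paths from row North to row Centre. We call such a subgraph a *theta*, and its two nodes of degree three its *ends*.

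| | A | B | C | Total |
|---|---|---|---|---|
| North | * | * | * | 30 |
| Centre | * | * | * | 21 |
| South | 6 | 11 | 4 | 21 |
| Total | 24 | 28 | 20 | 72 |

Figure 1: A suppression pattern forming a theta.

Fischetti and Salazar [9, Theorem 3.1] proved that bridgeless subgraphs satisfy the *comb inequalities*. These are built from pairwise disjoint node sets, and are $\{0,1/2\}$-cuts in the sense of Caprara and Fischetti [3]. They are separated exactly in [9] when all the sets are single nodes, and heuristically otherwise. That paper proposes further classes of inequalities, and the structure of the bridgeless subgraph polytope, as topics for study.

Related work mostly concerns neighbouring polytopes. For 2-edge-connected subgraphs, the counterparts of combs are the $F$-partition inequalities of Mahjoub [15] and their Steiner versions [16]; Baïou, Barahona and Mahjoub [2] separate the former for given teeth. Fiorini, Groß, Könemann and Sanità [8] optimize over the $\{0,1/2\}$-cuts of tree augmentation. For the traveling salesman problem, Fleischer, Letchford and Lodi [10] separate a superclass of the simple combs, and Finet and Drouin-Touchette [7] show that separating all combs is NP-hard.

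Our main theorem is closest in spirit to Seymour's theorem on sums of circuits [21], and to results on restricted matchings and degree constraints in which only solutions with very few odd nodes need to be examined [1, 19, 22]. Here the constraints are on all cuts.

In this paper we replace the sufficient condition of [9, Theorem 3.1] by a necessary and sufficient one. Section 2 recalls the model. Section 3 characterizes the linear functions that give a valid comb-type inequality for all odd sets of teeth at once (Theorem 3.1). It also extends the path inequalities of [9], and exhibits new facets and inequalities of split rank at least $n/6-1$ on graphs with $n$ nodes. Section 4 constructs a polynomially separable relaxation that implies these examples and every comb inequality, and shows that no such relaxation implies the whole class unless P = NP. Section 5 concludes.

## 2 The bridgeless subgraph model

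Let $G=(V,E)$ be a loopless undirected graph. For $S\subseteq V$, let $\delta(S)$ and $E(S)$ contain the edges with one and with two ends in $S$. We write $a(F)$ for $\sum_{e\in F}a_e$, and $\chi^F$ for the incidence vector of $F$. A node set *separates* two nodes if it contains exactly one of them.

An edge set is *Eulerian* if it has even degree at every node. It is *bridgeless* if it meets no cut in exactly one edge or, equivalently, if it is a union of circuits. Let $BSP(G)$ be the convex hull of the incidence vectors of the bridgeless sets. Its standard relaxation $P(G)$ consists of the points of $[0,1]^E$ satisfying the *bridge inequalities*

$$b_{S,e}(x):=x(\delta(S))-2x_e\ \ge\ 0,\qquad S\subset V,\ e\in\delta(S). \tag{1}$$

Every inequality valid for $BSP(G)$ holds for all minimal CSP solutions. Ranks of inequalities refer to $P(G)$.

We allow arbitrary graphs. Subdividing all edges makes a graph bipartite, and changes the two polytopes only by duplicating coordinates. Hence each of our examples can be realized by the suppressible cells of a table.

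Let $S_1,\dots,S_h$ be disjoint node sets whose union is the *handle* $H$, let $e_i\in\delta(S_i)$, and let $T\subseteq\delta(H)$ be a set of *teeth* with $|T|$ odd. The comb inequality of [9] is

$$x\Big(E(H)\setminus\bigcup_i E(S_i)\Big)+x(\delta(H)\setminus T)\ \ge\ \sum_i x_{e_i}-\frac{|T|-1}{2}. \tag{2}$$

For $T\subseteq D\subseteq E$ put
$$\sigma_{D,T}(x):=x(D\setminus T)+|T|-x(T),$$
so that $\sigma_{D,T}(\chi^B)=|(B\cap D)\triangle T|$. After multiplication by 2, inequality (2) becomes

$$\sum_i b_{S_i,e_i}(x)+\sigma_{\delta(H),T}(x)\ \ge\ 1. \tag{3}$$

The first term does not depend on $T$. We ask which linear functions can take its place.

We use the following known results.

- **(F1)** The nonnegative solutions of (1) form the cone $C(G)$ generated by the incidence vectors of circuits [21].
- **(F2)** Let $O$ be a node set of even size in a connected graph. A nonnegative edge vector with value at least 1 on every cut $\delta(S)$ with $|S\cap O|$ odd dominates a convex combination of $O$-joins, i.e., of edge sets whose set of odd-degree nodes is $O$ [6].
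- **(F3)** For nonnegative edge weights $c,c'$, one can minimize $c(\delta(H)\setminus T)+c'(T)$ over all $H$ and all $T\subseteq\delta(H)$ of odd size in polynomial time [14, 18].
- **(F4)** Optimization and separation over well-described rational polytopes are polynomially equivalent [12].
- **(F5)** Given distinct nodes $s_1,t_1,s_2,t_2$ of a digraph, it is NP-complete to decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [11].

## 3 Additional inequalities

We first characterize the general class, whose members we call *parity inequalities*. We then study two explicit subclasses.

### 3.1 Parity inequalities

The term $\sigma$ in (3) vanishes at a bridgeless set only if that set meets $\delta(H)$ in $T$, hence in an odd number of edges. The first term must then contribute at least 1. No circuit meets a cut oddly, but a theta with exactly one end in $H$ does. It turns out that these thetas are the only odd cases to be checked.

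The result holds for any edge set $D$ in place of $\delta(H)$. Call an edge set *$D$-odd* if it has an odd number of edges in $D$.

**Theorem 3.1** *Let $\emptyset\ne D\subseteq E$ and $a\in\mathbb R^E$. The following are equivalent.*

*(i) For every $T\subseteq D$ with $|T|$ odd, the parity inequality*
$$a\cdot x+\sigma_{D,T}(x)\ \ge\ 1 \tag{4}$$
*is valid for $BSP(G)$.*

*(ii) Every bridgeless set $B$ has $a(B)\ge0$, and $a(B)\ge1$ if $B$ is $D$-odd.*

*(iii) Every circuit has $a$-weight at least 0. Every $D$-odd circuit, and every theta whose three paths are all $D$-odd, has $a$-weight at least 1.*

*For $D=\delta(H)$, condition (iii) says that circuits have nonnegative weight and that thetas with exactly one end in $H$ have weight at least 1.*

**Proof.** Assume (i) and let $B$ be bridgeless. If $B$ is $D$-odd, take $T=B\cap D$. Otherwise take $T=(B\cap D)\triangle\{e\}$ for some $e\in D$. This gives (ii). Conversely, (ii) gives (i) because $\sigma_{D,T}(\chi^B)\ge1$ unless $B\cap D=T$. Clearly (ii) implies (iii). The last sentence of the theorem holds because circuits meet cuts evenly, and a path is $\delta(H)$-odd precisely when $H$ separates its ends.

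It remains to derive (ii) from (iii).

*Step 1: a stronger claim.* Let $B$ be bridgeless. Its Eulerian subsets form a vector space $\mathcal Z$ over $GF(2)$, say of dimension $k$. Each $e\in B$ defines a linear form $f_e$ on $\mathcal Z$, with $f_e(Z)=1$ if and only if $e\in Z$. This form is nonzero since $e$ lies on a circuit of $B$.

For each nonzero form $f$, define the possibly empty *class*
$$B_f:=\{e\in B: f_e=f\}.$$
The classes partition $B$, and each $Z\in\mathcal Z$ is the union of the classes $B_f$ with $f(Z)=1$. Call $f$ *odd* if $B_f$ is $D$-odd, and call $B$ *active* if some form is odd. Every $D$-odd set $B$ is active.

We prove by induction on $k$ that $a(B)\ge0$, and that $a(B)\ge1$ if $B$ is active. For $k=0$ the set $B$ is empty, so let $k\ge1$.

*Step 2: deleting a class.* Suppose $B_g\neq\emptyset$. The Eulerian subsets of $B\setminus B_g$ form the space $\ker g$, of dimension $k-1$. Two forms agree on $\ker g$ if and only if their sum is $0$ or $g$. Hence every remaining edge still has a nonzero form, so $B\setminus B_g$ is bridgeless. Its classes are the sets $B_f\cup B_{f+g}$ with $f\notin\{0,g\}$. In particular:

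($*$) If $B\setminus B_g$ is not active, then for all $f\notin\{0,g\}$, the form $f$ is odd if and only if $f+g$ is odd.

*Step 3: the classes of nonnegative weight.* The forms $g$ with $B_g\ne\emptyset$ and $a(B_g)\ge0$ span the dual space of $\mathcal Z$. Otherwise they would all vanish on some nonempty $Z\in\mathcal Z$. Then $Z$ would be a union of classes of negative weight, so $a(Z)<0$. This is impossible, since $Z$ is a disjoint union of circuits.

Choose a basis $g_1,\dots,g_k$ among these forms. By induction,
$$a(B)\ \ge\ a(B\setminus B_{g_i})\ \ge\ 0\qquad (i=1,\dots,k),$$
and $a(B)\ge1$ if one of the sets $B\setminus B_{g_i}$ is active. We may thus assume that $B$ is active and that none of these sets is.

*Step 4: the remaining case.* Using this basis, view the forms as the vertices of the $k$-cube. The cube with the origin removed is connected, since every nonzero vertex can be raised to the all-ones vertex one coordinate at a time. By ($*$), oddness is preserved along its edges. As $B$ is active, all $2^k-1$ nonzero forms are odd, and so all classes are nonempty.

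If $k=1$, then $B$ is a $D$-odd circuit and (iii) applies. Let $k\ge2$. Keep one edge of each class and contract the others. The contracted edges contain no circuit, since circuits are unions of whole classes. We obtain a graph with $m=2^k-1$ edges, whose Eulerian sets are the traces of those of $B$ and again form a space of dimension $k$.

This graph has no loop, as each nonempty Eulerian set has $2^{k-1}\ge2$ edges. It has no node of degree 1 or 2, as its edges have distinct nonzero forms. It therefore has at most $2m/3$ non-isolated nodes, which gives $k\ge m/3+1$. Thus $2^k-1\le3k-3$, and $k=2$.

Now $B$ has three classes, and its only nonempty Eulerian subsets are their pairwise unions. None of these contains another, so all three are circuits. Hence $B$ is the union of two circuits with a common edge. Since $k=2$, it is a theta, and its paths are the three classes. They are all $D$-odd, so $a(B)\ge1$ by (iii). □

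We call a vector satisfying these conditions a *majorant for $D$*, and we identify it with its linear function.

Only Step 4 uses more than the fact that the matroid of $G$ is binary. In a regular matroid, the case $k\ge3$ is excluded because the forms would contain a Fano plane. The theorem therefore also holds for unions of circuits of a regular matroid, a theta then being a set with $k=2$ and three nonempty classes. This covers every table whose equations are totally unimodular.

The dual form of the theorem is needed in Section 4.

**Corollary 3.1** *Let $B$ be bridgeless and $\delta(H)$-odd. Then $\chi^B$ is the sum of a point of $C(G)$ and a convex combination of incidence vectors of thetas with exactly one end in $H$.*

**Proof.** Let $Q$ be the polyhedron of all such sums. It is nonempty, since otherwise $a=0$ would satisfy (iii) but not (ii). If $\chi^B\notin Q$, there is a vector $a$ with $a(B)<\beta:=\min\{a\cdot x:x\in Q\}$. The minimum is finite, so $a$ is nonnegative on $C(G)$, which contains $\chi^B$ by (F1). Hence $\beta>0$, and $a/\beta$ satisfies (iii) but not (ii), a contradiction. □

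Majorants also give inequalities with an even number of teeth.

**Corollary 3.2** *Let $a$ be a majorant for $D$. Let $T\subseteq D$ have even size, and suppose that $x(D\setminus T)\ge1$ is valid for CSP. Then every minimal CSP solution satisfies*
$$a\cdot x+\sigma_{D,T}(x)\ \ge\ 2. \tag{5}$$

**Proof.** For such a solution $B$, we have $a(B)\ge0$, and $\sigma_{D,T}(\chi^B)$ is a positive integer. If it equals 1, then $B$ is $D$-odd and $a(B)\ge1$. □

The path inequalities of [9, Theorem 3.2] are the case $D=\delta(H)$ and $a\cdot x=\sum_{v\in H}b_{\{v\},e_v}(x)$.

### 3.2 Weighted comb inequalities

A cut separating the ends of a theta contains at least three of its edges. Both the bridge slack of this cut and one third of its value are then at least 1. This allows sets that overlap, leave the handle, carry fractional weights, or have no distinguished edge.

**Corollary 3.3** *Let $S_i$ and $U_j$ be arbitrary node sets with weights $y_i\ge0$ and $z_j\ge0$, and let $e_i\in\delta(S_i)$. Suppose that every pair $u\in H$, $v\notin H$ is separated by sets of total weight at least 1. Then, for every $T\subseteq\delta(H)$ with $|T|$ odd, the weighted comb inequality*
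$$\sum_i y_i\,b_{S_i,e_i}(x)+\frac13\sum_j z_j\,x(\delta(U_j))+\sigma_{\delta(H),T}(x)\ \ge\ 1 \tag{6}$$
*is valid for $BSP(G)$.*

**Proof.** The first two sums are nonnegative on circuits. By the observation above, they total at least 1 on a theta with exactly one end in $H$. Apply Theorem 3.1. □

Inequality (3) is the case of unit weights on a partition $S_1,\dots,S_h$ of $H$. A single set $U_j$ already produces new facets.

Let $q\ge5$ be odd, and let $G_q$ have nodes $r,w,u_1,\dots,u_q$. Its edges are those of $T:=\{ru_i\}$, those of $F:=\{u_iu_j:i<j\}$, and all edges $wu_i$. Take $H=V\setminus\{r\}$, $S_i=\{u_i\}$, $e_i=ru_i$ and $U_1=\{w\}$, with unit weights. After multiplication by $3/2$, inequality (6) reads

$$3x(F)+2x(\delta(w))-3x(T)\ \ge\ -\tfrac32(q-1). \tag{7}$$

**Theorem 3.2** *For odd $q\ge5$, inequality (7) defines a facet of $BSP(G_q)$ and is not valid for the first Chvátal closure of $P(G_q)$.*

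**Proof.** For a matching $M\subseteq F$, let $B(M)$ be the union of the triangles $ru_iu_j$ with $u_iu_j\in M$. The following bridgeless sets are tight for (7):

(a) $B(M)$, where $M$ misses only $u_i$ among $u_1,\dots,u_q$;

(b) the set in (a) together with $ru_i$ and $u_iu_j$, for any $j\ne i$;

(c) $B(M)$, where $M$ misses exactly three nodes $u_i$, together with the six edges joining these nodes to $r$ and $w$.

Suppose they all satisfy $c\cdot x=c_0$. Comparing (a) with (b) gives $c_{u_iu_j}=-c_{ru_i}$ for all $i\ne j$. So $c$ equals some $\lambda$ on $F$ and $-\lambda$ on $T$, and $c_0=-\lambda(q-1)/2$. By (c), any three edges at $w$ have total coefficient $2\lambda$, so each has coefficient $2\lambda/3$.

The equation is therefore a multiple of the one given by (7). Since the empty set is not tight, $BSP(G_q)$ is full-dimensional and (7) defines a facet.

The first Chvátal closure is described by finitely many Chvátal-Gomory cuts. If it satisfied (7), one of these cuts would define the same facet. As the coefficients in (7) are coprime integers, no point of $P(G_q)$ could then violate (7) by 1 or more. But half the sum of the $q$ triangles $ru_iu_{i+1}$, with indices modulo $q$, lies in $P(G_q)$ and violates (7) by $3/2$. □

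### 3.3 Crossing inequalities

A majorant can also express the fact that two paths cannot get past each other. Let $N$ be a digraph with distinct nodes $s_1,t_1,s_2,t_2$. The graph $G_N$ has:

- two nodes $w^-,w^+$ and an edge $e_w=w^-w^+$ for each node $w$ of $N$;
- an edge $u^+w^-$ for each arc $(u,w)$;
- two further nodes $r,v$, and the edges $rs_1^-$, $t_1^+v$, $vs_2^-$, $t_2^+r$ and $rv$.

Put
$$a^N\cdot x:=\sum_w\big(b_{\{w^-\},e_w}(x)+b_{\{w^+\},e_w}(x)\big).$$
For $D=T=\delta(r)$, inequality (4) becomes the *crossing inequality*

$$x(\delta(r))-a^N\cdot x\ \le\ 2. \tag{8}$$

**Lemma 3.1** *If $N$ has no node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, then $a^N$ is a majorant for $\delta(r)$. If it has such paths, some theta gives the left-hand side of (8) the value 3.*

**Proof.** The weight $a^N$ is a nonnegative integer on every bridgeless set. By Theorem 3.1, it suffices to show that the paths exist if and only if some theta with end $r$ has weight zero.

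In such a theta, every node $w^\pm$ that is used has degree two and meets $e_w$. The other end is therefore $v$, and one of the three paths is the edge $rv$. The path starting with $rs_1^-$ follows arcs of $N$ forwards and must reach $v$ from $t_1^+$. The path starting with $rt_2^+$ follows arcs backwards and must reach $v$ from $s_2^-$. These give the two disjoint directed paths.

Conversely, two such paths and the five edges at $r$ and $v$ form a theta of weight zero. □

Recall that the *split closure* of a polytope is the intersection, over all integer $(\pi,\pi_0)$, of the convex hull of its points with $\pi\cdot x\le\pi_0$ or $\pi\cdot x\ge\pi_0+1$. It is contained in the Chvátal closure. Let $P^j$ be the result of applying it $j$ times to $P(G_N)$.

**Theorem 3.3** *For every $k\ge1$ there is a digraph $N_k$ such that $G_{N_k}$ has $6k+6$ nodes and (8) is a valid parity inequality, while its left-hand side takes the value 3 on $P^{k-1}$. In particular, its split rank is at least $k$.*

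**Proof.** The nodes of $N_k$ are $\alpha_0,\dots,\alpha_k$, $\beta_0,\dots,\beta_k$ and $\gamma_1,\dots,\gamma_k$. For $i=1,\dots,k$, stage $i$ consists of two groups of arcs:
$$A_i=\{\alpha_{i-1}\gamma_i,\ \gamma_i\alpha_i,\ \beta_{i-1}\beta_i\},\qquad A_i'=\{\beta_{i-1}\gamma_i,\ \gamma_i\beta_i,\ \alpha_{i-1}\alpha_i\}.$$
Set $s_1=\alpha_0$, $t_1=\beta_k$, $s_2=\beta_0$ and $t_2=\alpha_k$.

Two disjoint paths would use different nodes of $\{\alpha_i,\beta_i\}$ for each $i$. At some stage the first passes from $\alpha_{i-1}$ to $\beta_i$, and the second then passes from $\beta_{i-1}$ to $\alpha_i$. Both need $\gamma_i$. So the paths do not exist, and (8) is valid by Lemma 3.1.

For $\xi\in[0,1]^k$, let $\varphi(\xi)$ have value $\xi_i$ on the edges arising from $A_i$, value $1-\xi_i$ on those arising from $A'_i$, and value 1 on all other edges. Every slack in $a^{N_k}$ vanishes at $\varphi(\xi)$, so the left-hand side of (8) equals 3 there.

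Let $X_j$ contain the points of $\{0,\frac12,1\}^k$ with exactly $j$ fractional coordinates. We show that $\varphi(X_j)\subseteq P^{j-1}$, by the induction of Chvátal, Cook and Hartmann [4], as applied to split cuts by Cornuéjols and Li [5].

Let $\xi\in X_1$ with $\xi_i=\frac12$. In each other stage, the edges of value 1 form one route between the $\alpha$-nodes and one between the $\beta$-nodes. Follow these routes, and traverse stage $i$ in one of four ways:
$$\alpha_{i-1}\alpha_i,\qquad \beta_{i-1}\beta_i,\qquad \alpha_{i-1}\gamma_i\beta_i,\qquad \beta_{i-1}\gamma_i\alpha_i .$$
The first path closes to a circuit through $r$, the second through $v$, and the last two through the edge $rv$. Half the sum of these four circuits is $\varphi(\xi)$. Hence $\varphi(\xi)\in P^0$.

Now assume the claim for $j$, and let $\xi\in X_{j+1}$. Rounding any one fractional coordinate down and up exhibits $\varphi(\xi)$ as the midpoint of two points of $P^{j-1}$. Fix an integer pair $(\pi,\pi_0)$. The affine function $\pi\cdot\varphi$ has integer coefficients, so its value at $\xi$ is a multiple of $\frac12$.

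If this value is not $\pi_0+\frac12$, then $\varphi(\xi)$ itself satisfies the disjunction. Otherwise some fractional coordinate has a nonzero coefficient. Rounding it changes the value by at least $\frac12$, so both rounded points satisfy the disjunction. Thus $\varphi(\xi)\in P^j$. Taking $j=k$ in the claim completes the proof. □

The ratio $3/2$ that survives these rounds is the largest possible. The convex hull of the Eulerian sets is described by $0\le x\le1$ and $\sigma_{\delta(H),T}(x)\ge1$ for $|T|$ odd [6]. For $x\in P(G)$, the point $\frac23x$ satisfies these conditions: by (1) when $|T|=1$, and because $\sigma\ge|T|/3$ otherwise. So $\frac23P(G)\subseteq BSP(G)$. The same factor occurs for planar multicuts in [25].

## 4 Separation

We do not search for the sets of a comb. We introduce variables that pair up the odd-degree nodes of a solution, and constrain them so that all combs follow at once. Corollary 3.1 then lets us add any linear relaxation of the thetas.

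### 4.1 Pairing the odd nodes

Let $J$ be a nonnegative vector indexed by unordered pairs of nodes. Write $J[S]$ for its sum over the pairs separated by $S$, and $J[r]$ for $J[\{r\}]$. Demands between node pairs are *routable* if a fractional multicommodity flow meets them within the given capacities.

The next lemma is modelled on the odd-vertex pairing theorem of Nash-Williams [17]. The pairing is fractional, and its cut conditions are certified by flows.

**Lemma 4.1** *Let $B$ be a bridgeless graph, possibly with loops and parallel edges, and let $O$ be its set of odd-degree nodes. There is a convex combination $J$ of perfect pairings of $O$ with the following property. For every edge $e=st$, the demands $J$ and one further unit between $s$ and $t$ are routable together in $B-e$ with unit capacities.*

**Proof.** We use induction on the number of nodes. The property implies that $J$ is routable in $B$, so components can be treated separately and their vectors added. Assume that $B$ is connected.

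Suppose first that every nonempty cut has at least three edges. By (F2), the vector with all entries $1/3$ dominates a convex combination of $O$-joins. Each $O$-join contains edge-disjoint paths pairing up $O$. Averaging these pairings gives $J$, with a routing that puts at most $1/3$ on each edge.

If $e$ is a loop there is nothing more to do. Otherwise $B-e$ has two edge-disjoint paths from $s$ to $t$, each with spare capacity at least $2/3$. They carry the further unit and the flow of at most $1/3$ displaced from $e$.

Suppose next that $\delta(U)=\{u_1v_1,u_2v_2\}$ with $u_1,u_2\in U$, and let $W$ be the complement of $U$. Form $B_1$ from $B[U]$ by adding an edge $g_1=u_1u_2$, and $B_2$ from $B[W]$ by adding $g_2=v_1v_2$. All degrees are preserved. A cut of $B_1$ gives a cut of $B$ of equal size when $W$ is placed on the side of $u_1$. So $B_1$ is bridgeless, and likewise $B_2$. Take $J_1,J_2$ by induction, and put $J=J_1+J_2$.

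By the property for $g_2$, the graph $B[W]$ carries $J_2$ and one unit between $v_1$ and $v_2$. Together with the two cut edges, it can therefore carry $J_2$ while replacing $g_1$. This settles all edges $e$ of $B[U]$, and those of $B[W]$ are symmetric.

For $e=u_1v_1$, send the further unit from $u_1$ to $u_2$ in $B[U]$, across $u_2v_2$, and from $v_2$ to $v_1$ in $B[W]$. The properties for $g_1$ and $g_2$ leave room for $J$. The edge $u_2v_2$ is symmetric. □

### 4.2 A polynomially separable relaxation

For each node $r$, let $K_r\subseteq[0,1]^E$ be a polytope containing the incidence vectors of all thetas with end $r$. We assume that $K_r$ is given as the projection of a linear system of polynomial size, with all variables in $[0,1]$. Multiplying the right-hand sides of this system by a variable $\lambda\ge0$ describes $\lambda K_r$, where $0K_r=\{0\}$.

Call a vector *certified at $r$* if it is nonnegative on circuits and at least 1 on $K_r$. By Theorem 3.1, such a vector is a majorant for $\delta(r)$.

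Let $R(G)$ be the set of points $x\in[0,1]^E$ for which some $J$ with entries in $[0,1]$ satisfies the following conditions.

- **(R1)** For every $e=st\in E$, the demands $J$ and a further demand $x_e$ between $s$ and $t$ are routable together in $G-e$ with capacities $x$.
- **(R2)** $J[H]+\sigma_{\delta(H),T}(x)\ge1$ for all $H\subset V$ and all $T\subseteq\delta(H)$ with $|T|$ odd.
- **(R3)** $x\in J[r]\,K_r+C(G)$ for every node $r$.

**Theorem 4.1** *For any such polytopes $K_r$, we have $BSP(G)\subseteq R(G)\subseteq P(G)$, and optimization and separation over $R(G)$ take polynomial time. Moreover, every point of $R(G)$ satisfies*

$$\sum_i y_i\,b_{S_i,e_i}(x)+\sum_{r\in V} z_r\,a^r\cdot x+\sum_j\mu_j\,\sigma_{\delta(H_j),T_j}(x)\ \ge\ \sum_j\mu_j \tag{9}$$

*whenever $y,z,\mu\ge0$, $e_i\in\delta(S_i)$, each $a^r$ is certified at $r$, each $T_j\subseteq\delta(H_j)$ has odd size, and for all distinct nodes $u,v$,*

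$$z_u+z_v+\sum_{i:\ S_i\text{ separates }u,v}y_i\ \ \ge\ \sum_{j:\ H_j\text{ separates }u,v}\mu_j. \tag{10}$$

**Proof.** Let $x=\chi^B$ with $B$ bridgeless, and take $J$ from Lemma 4.1. Condition (R1) is the lemma when $e\in B$. When $e\notin B$, it holds because $x_e=0$ and $J$ is routable in $B$.

For (R2) we need only consider $\sigma=0$. Then $B$ is $\delta(H)$-odd, so $|H\cap O|$ is odd and $J[H]\ge1$.

For (R3), if $r\notin O$ then $J[r]=0$, and $x\in C(G)$ by (F1). If $r\in O$ then $J[r]=1$, and Corollary 3.1 applies with $H=\{r\}$. Since $R(G)$ is convex, it contains $BSP(G)$.

Now let $(x,J)$ satisfy (R1)–(R3). For $e\in\delta(S)$, the routing in (R1) gives $J[S]+x_e\le x(\delta(S)\setminus\{e\})$, that is,
$$J[S]\le b_{S,e}(x).$$
In particular, $x\in P(G)$. From (R3) we get $J[r]\le a^r\cdot x$. Multiplying (10) by $J_{uv}$, summing over all pairs and using (R2), we obtain
$$\sum_j\mu_j\big(1-\sigma_{\delta(H_j),T_j}(x)\big)\ \le\ \sum_j\mu_jJ[H_j]\ \le\ \sum_iy_iJ[S_i]+\sum_rz_rJ[r].$$
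The two bounds on $J$ now give (9).

Finally, (R1) and the sets $J[r]K_r$ have linear descriptions of polynomial size. By (F1), the cone $C(G)$ is separated by minimum cut computations. To separate (R2), add to $G$ a new edge for each pair $uv$, and apply (F3) with weights $(x_e,1-x_e)$ on the old edges and $(J_{uv},1)$ on the new ones. A solution of value below 1 uses no new edge as a tooth, so it is exactly a violated constraint (R2).

By (F4), we can optimize over the extended polytope in polynomial time. We can therefore optimize over its projection $R(G)$, and hence also separate over it. □

Thus, whenever a point violates some inequality (9), we find a violated valid inequality in polynomial time. It need not be the same one.

### 4.3 Relaxing the thetas

We now fix the polytopes $K_r$, using the standard local-consistency construction [23, 24].

A *state* of a node is a labelling of its incident edges by $0,1,2,3$ of one of three kinds:

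- no edge has a nonzero label;
- exactly two edges have nonzero labels, and these are equal;
- exactly three edges have nonzero labels, and these are distinct.

At $r$ we allow only the third kind. Each node has $O(|E|^3)$ states.

For every set of at most eight nodes, introduce a probability distribution on the combinations of their states that agree on common edges. Require these distributions to have equal marginals on common subsets. Let $K_r$ be the set of resulting vectors of probabilities that each edge has a nonzero label.

This system has polynomial size. Labelling the three paths of a theta with end $r$ by $1,2,3$ shows that $K_r$ contains the theta.

**Corollary 4.1** *With this choice, $R(G)$ satisfies:*

*(a) every weighted comb inequality (6) in which the sets $U_j$ are single nodes, in particular every comb inequality (2) and the facet (7);*

*(b) the crossing inequality of Theorem 3.3, when $G=G_{N_k}$.*

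**Proof.** Every point of $K_r$ has value 3 on $\delta(r)$, so $x(\delta(r))/3$ is certified at $r$. Part (a) is then the case of (9) with one handle.

For (b), the graph $G_{N_k}$ has a path decomposition whose bags alternate between
$$\{r,v,\alpha_{i-1}^+,\beta_{i-1}^+,\gamma_i^-,\gamma_i^+,\alpha_i^-,\beta_i^-\}\quad\text{and}\quad\{r,v,\alpha_i^-,\alpha_i^+,\beta_i^-,\beta_i^+\},$$
starting with a bag of the second kind for $i=0$. Given a point of $K_r$, sample the states bag by bag, conditionally on the states shared with the previous bag. This produces a random labelling of the whole graph with the prescribed marginals.

In such a labelling, the edges carrying any two given nonzero labels form an Eulerian set. The edges with nonzero labels thus form a bridgeless set with degree three at $r$. By Lemma 3.1, its $a^{N_k}$-weight is at least 1. So $a^{N_k}$ is certified at $r$, and (8) is the case of (9) with the single handle $\{r\}$ and $z_r=\mu_1=1$. □

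By Theorem 3.3, no number of rounds of split cuts that is sublinear in the number of nodes implies $R(G)$ for all graphs.

### 4.4 The whole class

Some restriction on the inequalities in Theorem 4.1 is unavoidable. The reduction below is akin to the one used by Schlotter and Sebő [20] for disjoint paths in graphs without negative circuits.

**Proposition 4.1** *It is co-NP-complete to decide whether an integer vector is a majorant for $\delta(r)$, even if $r$ has degree three. Unless P = NP, no relaxation of $BSP(G)$ satisfying all parity inequalities can be optimized over in polynomial time for all graphs $G$.*

**Proof.** A circuit or theta violating Theorem 3.1(iii) certifies that a vector is not a majorant. Hardness follows from Lemma 3.1 and (F5). Over a relaxation as described, the maximum of the left-hand side of (8) is at least 3 if the two disjoint paths exist, and at most 2 otherwise. □

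## 5 Conclusions

We have characterized, by circuits and thetas, all linear functions that can replace the sum of bridge slacks in a comb inequality for every choice of teeth. The resulting class contains facets beyond the first Chvátal closure and inequalities of at least linear split rank. A single polynomially separable relaxation implies these examples together with all combs.

The characterization is not a complete description of $BSP(G)$, and it does not address coefficient vectors that work only for a particular set of teeth. Our polynomial bound relies on the ellipsoid method, and we report no computational experiments. Conditions (R1) and (R2) alone already imply all combs and involve only flows and odd cuts, so they are the natural part to test within a branch-and-cut code.
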